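\documentclass[hidelinks,onefignum,onetabnum]{siamart250211}

\usepackage{amsfonts,amssymb}

\newsiamremark{remark}{Remark}
\newsiamthm{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vo}{\boldsymbol{0}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mE}{\boldsymbol{E}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mK}{\boldsymbol{K}}
\newcommand{\mR}{\boldsymbol{R}}
\newcommand{\mT}{\boldsymbol{T}}
\newcommand{\mU}{\boldsymbol{U}}
\newcommand{\mV}{\boldsymbol{V}}
\newcommand{\mW}{\boldsymbol{W}}
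\newcommand{\mX}{\boldsymbol{X}}
\newcommand{\mZ}{\boldsymbol{Z}}

\headers{Communication Complexity of Monotone Equations}{}
\title{The Communication Complexity of Monotone Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mini-Extragradient methods, like other coordinate and compressed methods, move less information per step than the Extragradient (EG) method. We ask how much information must be moved in total. Let $n$ strongly monotone equations with condition number $\kappa$ be split evenly between two agents, who may compute and send anything. For $\kappa\ge 50$ and $n$ above an absolute constant, we prove that every randomized protocol that reduces the residual by a factor $\eps\le 1/2$, with failure probability $\delta\le 1/3$, exchanges $\Omega(n\min\{\kappa\log(1/(\eps+\delta)),n\})$ bits. This holds already for affine mappings with the smallest possible componentwise Lipschitz constants. Conversely, a deterministic EG method with rounded query points solves every nonlinear instance with $O(n\kappa\log(1/\eps))$ bits. The complexity is thus determined up to a constant factor when $\delta\le\eps$ and $\kappa\log(1/\eps)\le n$. For constant accuracy and success probability, we deduce that minimizing a sum of two quadratics with condition number $\chi\ge 5000$ takes $\Omega(n\min\{\sqrt\chi,n\})$ bits, and that solving a linear system with condition number $O(n)$ in $P$ passes takes $\Omega(n^2/P)$ bits of memory. The proof rests on a moment inequality for linear combinations of minors of a random unitary matrix.
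\end{abstract}

\section{Introduction}

Monotone equations express the optimality conditions of convex programs, the saddle points of min-max problems, and the equilibria of many games. When an instance is large, its data are often spread over several machines or stored outside fast memory. The cost of solving it is then governed by the amount of information that has to be moved.

The standard solvers are the Extragradient (EG) method \cite{korpelevich}, its single-call variant \cite{popov}, and its anchored variant \cite{yoonryu}. On $n$ strongly monotone equations with condition number $\kappa$, methods of this family reach relative accuracy $\eps$ in $O(\kappa\log(1/\eps))$ iterations, and each iteration moves $O(n)$ numbers. Many methods try to move less. Coordinate methods evaluate one block at a time \cite{kotsalis,song,diakonikolas}, and compressed methods send a short description of each vector \cite{beznosikov}. The Mini-EG methods of Liu and Xia \cite{liuxia} extrapolate along a single coordinate, chosen greedily or at random, with a stepsize set by componentwise Lipschitz constants. Liu and Xia also propose to study a Double-Mini-EG method, in which both stages are of this kind.

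Existing lower bounds do not tell us whether such schemes can reduce the total cost. They are of two kinds.
(i) Some restrict how the data are accessed. They cover matrix-vector products \cite{braverman,derezinski,shamir}, function values \cite{dorn}, or iterates confined to a linear span \cite{arjevani,leesidford}. They do not apply to a machine that announces the position of its largest residual, or sends part of a preconditioner.
(ii) Others allow arbitrary messages. For approximate solutions, the bounds of Tsitsiklis and Luo \cite{tsitsiklis} and of Korhonen and Alistarh \cite{korhonen} are linear in $n$ up to logarithms and do not grow with $\kappa$. Quadratic bounds are known for exact solutions \cite{liswoodruff,vempala} and for one-pass algorithms \cite{dagan}.

This leaves two questions:
\begin{enumerate}
\item Can a method that selects, compresses and preprocesses information in an arbitrary way move less than EG, at least when the componentwise Lipschitz constants are much smaller than the global one?
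\item How many bits does it take to solve a monotone equation?
\end{enumerate}
We study both in Yao's model of communication, which places no restriction on the computations or the messages. The results are as follows; all lower bounds assume that $n$ exceeds an absolute constant.
\begin{itemize}
\item Suppose that two agents each hold half of the equations and $\kappa\ge50$. Reducing the residual by a factor $\eps\le1/2$, with failure probability $\delta\le1/3$, requires
\[
\Omega\Bigl(n\min\Bigl\{\kappa\log\frac1{\eps+\delta},\ n\Bigr\}\Bigr)
\]
bits (\cref{thm:lower}). The hard mappings are affine, and their componentwise Lipschitz constants are only $1/\kappa$ times the global one. To our knowledge, this is the first lower bound for unrestricted protocols that grows polynomially with the condition number.
\item A deterministic EG method with rounded query points uses $O(n\kappa\log(1/\eps))$ bits, for nonlinear mappings and any number of agents (\cref{cor:upper}). The two bounds match up to a constant when $\delta\le\eps$ and $\kappa\log(1/\eps)\le n$.
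\item For merely monotone equations with Lipschitz constant $L$ and a solution of norm at most $R$, reaching residual $\eps$ takes $\Theta(nLR/\eps)$ bits when $100\le LR/\eps\le n$ (\cref{cor:skew}).
\item The lower bound transfers to finite-precision Mini-EG methods, to distributed convex minimization, and to multi-pass algorithms for linear systems (\cref{sec:applications}). In particular, minimizing a sum of two convex $1$-Lipschitz functions on the unit ball to accuracy $1/n$ takes $\Omega(n^2)$ bits. So the factor $n^2$ in the cutting-plane protocol of \cite{tsitsiklis} is necessary.
\end{itemize}

The lower bound is the main result. The agents hold independent random unitary matrices $\mU$ and $\mV$. We show that the norm of the solution is correlated with certain products of coefficients of the characteristic polynomial of $\mU\mV$, and that no protocol with $o(n^2)$ bits is. This follows the pattern of the generalized discrepancy method \cite{sherstov}, which has been applied to linear algebra over finite fields \cite{liswoodruff}. Klartag and Regev \cite{klartag} used hypercontractivity on the sphere in a similar role. Passing from a solver to a spectral statistic by iterative refinement is an idea we take from \cite{derezinski}, and determinants serve as test functions for quantum queries in \cite{childs}.

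The new ingredient is \cref{thm:moment}. General hypercontractive inequalities, such as those in \cite{ellis}, lose a factor $p^{\Omega(d)}$ in the $p$th norm of a polynomial of degree $d$. Our polynomials have degree of order $n$, and we need $p$ of order $n$. For combinations of minors we show that the loss is only $\exp(O(\sqrt{pn}))$. The proof adapts the isoperimetric treatment of Gaussian chaos \cite[Section 3.2]{ledoux}.

\Cref{sec:prelim} sets up the model. \Cref{sec:upper} analyzes the rounded EG method, which is also used as a subroutine in the lower bound of \cref{sec:lower}. \Cref{sec:applications} gives the applications, and \cref{sec:conclusion} lists what remains open.

\noindent\textbf{Notation.}
Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mX^*$ for the conjugate transpose. The submatrix with rows $S$ and columns $T$ is $\mX_{S,T}$, and an empty determinant equals $1$. The matrix of all $j\times j$ minors of $\mX$ is $\wedge^j\mX$. Logarithms are natural, and $c,C_0,C_1,\dots$ are positive absolute constants.

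\section{Preliminaries}\label{sec:prelim}

We consider the equation $F(\vx)=\vo$, where $F=(F_1,\dots,F_n):\R^n\to\R^n$ satisfies the following two conditions.

\begin{assumption}\label{ass:mono}
For some $\mu\ge0$ and all $\vx,\vy$, we have $\langle F(\vx)-F(\vy),\vx-\vy\rangle\ge\mu\|\vx-\vy\|^2$.
\end{assumption}

\begin{assumption}\label{ass:lip}
For some $L>0$ and all $\vx,\vy$, we have $\|F(\vx)-F(\vy)\|\le L\|\vx-\vy\|$.
\end{assumption}

When $\mu>0$ we put $\kappa=L/\mu$. The componentwise Lipschitz constants of \cite{liuxia} are the numbers $l_i$ with $|F_i(\vx+t\ve_i)-F_i(\vx)|\le l_i|t|$. \Cref{ass:mono} forces $l_i\ge\mu$. Our lower bound concerns the class
\[
\mathcal S(\mu,L)=\bigl\{F(\vx)=\mu\vx+\mK\vx-\vb:\ \mK^T=-\mK,\ \mu^2+\|\mK\|^2\le L^2\bigr\}.
\]
Its members satisfy both assumptions and have $l_i=\mu$ for every $i$.

\begin{definition}
The indices $1,\dots,n$ are partitioned among agents. Each agent knows the functions $F_i$ for its own indices. All agents know the parameters of the problem and share a random string. A quantity is \emph{public} if it is determined by the parameters, the random string, and the bits sent so far.

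In each step of a \emph{protocol}, a publicly determined agent broadcasts one bit. This bit may be any measurable function of the agent's own data and of public quantities. The output is public, and the \emph{cost} is the worst-case number of bits. A protocol is an \emph{$(\eps,\delta)$-solver} for a class if, for every $F$ in the class with $\|F(\vo)\|\le1$, its output $\hat\vx$ satisfies $\|F(\hat\vx)\|\le\eps$ with probability at least $1-\delta$.
\end{definition}

\begin{remark}\label{rem:scale}
Rescaling $\vx$ shows that the optimal cost depends on $\mu$ and $L$ only through $\kappa$. Our classes are also closed under $F\mapsto F(\vx_0+r\,\cdot)/r$. Hence a solver can start from any public point $\vx_0$ with a public bound $r\ge\|F(\vx_0)\|$, and it then reaches residual $\eps r$.
\end{remark}

We use the basic structural property of two-agent protocols \cite{kushilevitz}. Once the random string is fixed, a protocol of cost $q$ partitions the pairs of inputs into at most $2^q$ product sets, and its output is constant on each.

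The next lemma collects standard facts about regularization.

\begin{lemma}\label{lem:resolvent}
Let Assumptions~\ref{ass:mono} and \ref{ass:lip} hold, and fix $\vx_0$. For $\lambda>0$, let $d(\lambda)$ be the distance from $\vx_0$ to the unique zero of $F+\lambda(\cdot-\vx_0)$. Then
\[
d(\lambda)\le\frac{\|F(\vx_0)\|}{\lambda+\mu},\qquad d(\lambda)\le d(\lambda/2)\le2d(\lambda),
\]
and $d(\lambda)\le\|\vx^*-\vx_0\|$ for every zero $\vx^*$ of $F$.
\end{lemma}

\begin{proof}
The first bound follows from strong monotonicity. Let $\vx_0+\vu$ and $\vx_0+\vu'$ be zeros for parameters $\lambda>\lambda'\ge0$, and put $d=\|\vu\|$ and $d'=\|\vu'\|$. Monotonicity gives $\langle\lambda'\vu'-\lambda\vu,\vu-\vu'\rangle\ge0$. By the Cauchy--Schwarz inequality, $(\lambda d-\lambda'd')(d-d')\le0$. Take $\lambda'=\lambda/2$ and $\lambda'=0$.
\end{proof}

Finally, we need concentration on the unitary group. Let $\mU$ be a Haar-distributed $m\times m$ unitary matrix, and let $\phi$ be a real function that is $1$-Lipschitz for $\|\cdot\|_F$. By \cite[Corollary 17]{meckes},
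\begin{equation}\label{eq:conc}
\PP\bigl(\phi(\mU)\ge\EE\phi(\mU)+t\bigr)\le e^{-mt^2/12}\qquad(t\ge0).
\end{equation}

\begin{lemma}\label{lem:distance}
Let $\mathcal G$ be a closed set of unitary matrices of measure at least $1/2$, and let $\Delta$ be the Frobenius distance from $\mU$ to $\mathcal G$. Then $\EE\exp(m\Delta^2/48)\le3$.
\end{lemma}

\begin{proof}
Applying \cref{eq:conc} to $-\Delta$ with $t=\EE\Delta$ gives $m(\EE\Delta)^2\le12\log2$. Applying it to $\Delta$ shows that $Y=m(\Delta-\EE\Delta)_+^2/12$ satisfies $\PP(Y>y)\le e^{-y}$, so $\EE e^{Y/2}\le2$. Since $m\Delta^2/48\le m(\EE\Delta)^2/24+Y/2$, the expectation is at most $2\sqrt2$.
\end{proof}

\section{A Rounded Extragradient Method and Its Convergence Analysis}\label{sec:upper}

The method of this section combines three known ideas: Popov's single-call iteration \cite{popov}, the transmission of rounded differences \cite{tsitsiklis,linkostina}, and accumulated regularization \cite{allenzhu,chenluo}. We give the details because we need a bound without logarithmic losses. The partition into agents is arbitrary here.

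\subsection{Reducing the Distance}

Let $G$ be a mapping whose components are distributed like those of $F$, and let $\vv$ be a public point. Let $Q$ round each coordinate to the nearest point of a public grid through $\vv$. Starting from $\vx_1=\vy_0=\vv$, for $t=1,\dots,N$ we set
\begin{equation}\label{eq:method}
\boxed{
\begin{aligned}
\vy_t&=Q\bigl(\vx_t-\alpha G(\vy_{t-1})\bigr),\\
\vx_{t+1}&=\vx_t-\alpha G(\vy_t).
\end{aligned}}
\end{equation}
The $i$th coordinate of $\vx_t$ is stored by the owner of equation $i$ and is never sent. Only $\vy_t$ is made public. Each coordinate of $\vy_t-\vy_{t-1}$ is an integer multiple $a$ of the mesh, and its owner sends $a$ in unary with $|a|+2$ bits.

\begin{lemma}\label{lem:rounded}
Let $G$ be $\lambda$-strongly monotone and $M$-Lipschitz, with zero $\vu$. Let $R>0$ be a public bound on $\|\vv-\vu\|$. Run \cref{eq:method} with $\alpha=1/(4M)$, $N=\lceil1024M/\lambda\rceil$, and mesh $R/\sqrt{nN}$. Then at most $5nN$ bits are sent, and the average $\bar\vy$ of $\vy_1,\dots,\vy_N$ satisfies $\|\bar\vy-\vu\|\le R/16$.
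\end{lemma}

\begin{proof}
With sums over $t=1,\dots,N$, put
\[
S_1=\sum\|\vy_t-\vx_t\|^2,\qquad S_2=\sum\|\vy_t-\vx_{t+1}\|^2,\qquad S_3=\sum\|\vy_t-\vy_{t-1}\|^2.
\]
Since $\vy_0=\vx_1$, the triangle inequality through $\vx_t$ gives $S_3\le2S_1+2S_2$. The vector $\vy_t-\vx_{t+1}$ equals $\alpha(G(\vy_t)-G(\vy_{t-1}))$ plus a rounding error of squared norm at most $R^2/(4N)$. Hence $S_2\le R^2/2+S_3/8$. Next,
\[
2\alpha\langle G(\vy_t),\vy_t-\vu\rangle=\|\vx_t-\vu\|^2-\|\vx_{t+1}-\vu\|^2+\|\vy_t-\vx_{t+1}\|^2-\|\vy_t-\vx_t\|^2.
\]
Summing and using strong monotonicity, we obtain
\[
2\alpha\lambda\sum\|\vy_t-\vu\|^2\le R^2+S_2-S_1\le R^2+2S_2-\tfrac12S_3\le2R^2-\tfrac14S_3.
\]
Thus $\|\bar\vy-\vu\|^2\le R^2/(\alpha\lambda N)\le R^2/256$, and $S_3\le8R^2$. The squares of the $nN$ transmitted integers therefore sum to at most $8nN$. By the Cauchy--Schwarz inequality, the cost is at most $(2+\sqrt8)nN$.
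\end{proof}

\subsection{Reducing the Residual}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:mono} and \ref{ass:lip} hold, and let $\vx_0$ and a bound $r\ge\|F(\vx_0)\|$ be public, with $r>0$. Let $B=2^J$ for an integer $J\ge0$, and put $\lambda=L/B$. A deterministic protocol of cost at most $C_0nB$ produces a public point $\hat\vx$ and a public number $\hat r>0$ such that
\[
\|F(\hat\vx)\|\le\hat r\le14\lambda\,d(\lambda)+5r/B.
\]
\end{theorem}

\begin{proof}
We first estimate $d(\lambda)$. Write $d_j=d(L2^{-j})$ and $R_0=r/L\ge d_0$. Suppose that $j<J$ and $R_j\ge d_j$ is public. \Cref{lem:rounded}, applied to $F+L2^{-j}(\cdot-\vx_0)$, finds a point $\bar\vy$ within $R_j/16$ of its zero, at cost $O(n2^j)$. Put $R_{j+1}=2\|\bar\vy-\vx_0\|+R_j/8$. By \cref{lem:resolvent},
\[
d_{j+1}\le2d_j\le R_{j+1}\le2d_J+R_j/4.
\]
So $R=R_J$ satisfies $d(\lambda)\le R\le\frac83d(\lambda)+r/(LB^2)$.

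Now let $\vv_0=\vx_0$. For $j=0,\dots,J$, define
\[
G_j=F+\sum_{i=0}^{j}2^i\lambda(\cdot-\vv_i),
\]
and let $\vu_j$ be its zero. The mapping $G_j$ is $2^j\lambda$-strongly monotone and $3L$-Lipschitz. We maintain $\|\vv_j-\vu_j\|\le4^{-j}R$, which holds for $j=0$. \Cref{lem:rounded} yields $\vv_{j+1}$ with $\|\vv_{j+1}-\vu_j\|\le4^{-j-1}R$, at cost $O(nB2^{-j})$. The last part of \cref{lem:resolvent}, applied to $G_j$ with center $\vv_{j+1}$, then gives the invariant for $j+1$.

Output $\hat\vx=\vv_{J+1}$. Since $\|\vv_{j+1}-\vv_j\|\le\frac544^{-j}R$, we have $\|\hat\vx-\vv_j\|\le\frac534^{-j}R$. Therefore
\[
\|F(\hat\vx)\|\le\|G_J(\hat\vx)\|+\sum_{j=0}^J2^j\lambda\|\hat\vx-\vv_j\|\le3L4^{-J-1}R+\tfrac{10}3\lambda R\le5\lambda R.
\]
Take $\hat r=5\lambda R$. The costs of both phases are geometric series with sum $O(nB)$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let Assumptions~\ref{ass:mono} and \ref{ass:lip} hold.
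\begin{enumerate}
\item[(i)] If $\mu>0$ and $0<\eps\le1/2$, there is a deterministic $(\eps,0)$-solver of cost $O(n\kappa\log(1/\eps))$.
\item[(ii)] If $F$ has a zero of norm at most $R$, a deterministic protocol of cost $O(n(1+LR/\eps))$ finds $\hat\vx$ with $\|F(\hat\vx)\|\le\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), we have $d(\lambda)\le r/\mu$. With $B\ge56\kappa$, \cref{thm:upper} gives $\hat r\le r/2$, and we repeat. For (ii), take $\vx_0=\vo$ and $r=LR$. Then $d(\lambda)\le R$, so $\hat r\le19LR/B$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Throughout this section, $m$ is a multiple of $4$, and $\mU,\mV$ are independent Haar-distributed $m\times m$ unitary matrices. Their product $\mW=\mU\mV$ is also Haar distributed. We write
\[
\det(t\mI-\mW)=\sum_{j=0}^mc_j(\mW)\,t^{m-j},\qquad\text{so that}\qquad c_j(\mW)=(-1)^j\tr\wedge^j\mW,
\]
and we fix two ranges of indices,
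\[
\mathcal J=\{0,\dots,m/4-1\},\qquad\mathcal K=\{m/2,\dots,3m/4-1\}.
\]

\subsection{A Moment Inequality for Minors}

Fix $j\in\mathcal J$ and $k\in\mathcal K$. The map
\[
\pi(\mU)=\wedge^j\mU\otimes\overline{\wedge^k\mU}
\]
is a unitary representation, and $\tr\pi(\mW)=\pm c_j(\mW)\overline{c_k(\mW)}$. We first bound the second moment of an arbitrary linear combination of its entries. The facts from representation theory that we use can be found in \cite{fulton}.

\begin{lemma}\label{lem:second}
For every matrix $\mZ$ of the same size as $\pi(\mU)$,
\[
\EE|\tr(\mZ\pi(\mU))|^2\le2^{-m/2}\|\mZ\|_F^2.
\]
\end{lemma}

\begin{proof}
Put $k'=m-k$, so that $j<m/4<k'\le m/2$. Up to a factor $\det^{-1}$, the representation $\pi$ is equivalent to $\wedge^j\otimes\wedge^{k'}$. By Pieri's rule, the latter is a direct sum of pairwise inequivalent irreducible representations, indexed by $i=0,\dots,j$. The highest weight of the $i$th has $j-i$ entries equal to $2$, $k'-j+2i$ entries equal to $1$, and $m-k'-i$ entries equal to $0$.

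None of these three counts exceeds $3m/4$, and the largest is at least $m/3$. Every permutation of a weight is a weight. Hence each summand has dimension $D_i\ge\binom m{m/4}\ge2^{m/2}$. Let $\mZ_i$ be the diagonal blocks of $\mZ$ in this orthogonal decomposition. By Schur orthogonality, the expectation equals $\sum_i\|\mZ_i\|_F^2/D_i$.
\end{proof}

The next lemma is the reason minors behave better than general polynomials. In their Taylor expansion, the terms of order $s$ involve only $\binom ms^2$ coefficients.

\begin{lemma}\label{lem:expand}
For every $j$ there are real matrices $\mE^{j}_{S,T}$ of spectral norm at most $1$ such that, for all $\mX\in\CC^{m\times m}$,
\[
\wedge^j(\mI+\mX)=\sum_{|S|=|T|}\det(\mX_{S,T})\,\mE^j_{S,T}.
\]
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be index sets of size $j$. By multilinearity in the rows,
\[
\det(\mI+\mX)_{P,P'}=\sum_{H\subseteq P\cap P'}\pm\det\mX_{P\setminus H,\,P'\setminus H},
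\]
with signs that do not depend on $\mX$. So $\mE^j_{S,T}$ has an entry $\pm1$ in position $(S\cup H,T\cup H)$ for each $H$ of size $j-|S|$ disjoint from $S\cup T$, and zeros elsewhere. Each row and each column contains at most one nonzero entry.
\end{proof}

\begin{theorem}\label{thm:moment}
For every $\mZ$ and every $p\ge1$,
\[
\bigl(\EE|\tr(\mZ\pi(\mU))|^p\bigr)^{1/p}\le5\,e^{14\sqrt{pm}}\,2^{-m/4}\|\mZ\|_F.
\]
\end{theorem}

\begin{proof}
Assume $\|\mZ\|_F=1$, and put $f(\mU)=\tr(\mZ\pi(\mU))$. For a tuple $a=(S,T,S',T')$ with $|S|=|T|$ and $|S'|=|T'|$, define $|a|=|S|+|S'|$ and
\[
\xi_a(\mX)=\det\mX_{S,T}\,\overline{\det\mX_{S',T'}},\qquad f_a(\mU)=\tr\bigl((\mE^j_{S,T}\otimes\mE^k_{S',T'})\,\mZ\,\pi(\mU)\bigr).
\]
Let $\mU_0$ be unitary and $\mX=\mU_0^*\mU-\mI$, so that $\|\mX\|_F=\|\mU-\mU_0\|_F$. Since $\pi(\mU)=\pi(\mU_0)\pi(\mI+\mX)$, \cref{lem:expand} gives
\[
f(\mU)=\sum_a\xi_a(\mX)f_a(\mU_0).
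\]
For $\tau>0$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cs}
|f(\mU)|^2\le\Bigl(\sum_a\tau^{-|a|}|\xi_a(\mX)|^2\Bigr)\,\Phi(\mU_0),\qquad\Phi=\sum_a\tau^{|a|}|f_a|^2.
\end{equation}
By the Cauchy--Binet formula, the first factor equals
\[
\det(\mI+\mX^*\mX/\tau)^2\le\exp(2\|\mX\|_F^2/\tau).
\]
For the second factor, multiplying $\mZ$ by a matrix of spectral norm at most $1$ does not increase its Frobenius norm. So \cref{lem:second} applies to every $f_a$, and
\[
\EE\Phi\le2^{-m/2}\Bigl(\sum_{s=0}^m\binom ms^2\tau^s\Bigr)^2\le2^{-m/2}(1+\sqrt\tau)^{4m}\le2^{-m/2}e^{4m\sqrt\tau}.
\]

By Markov's inequality, the closed set $\mathcal G=\{\Phi\le2\cdot2^{-m/2}e^{4m\sqrt\tau}\}$ has measure at least $1/2$. Let $\mU_0$ be a point of $\mathcal G$ nearest to $\mU$, at distance $\Delta$. Then \cref{eq:cs} gives
\[
|f(\mU)|\le\sqrt2\cdot2^{-m/4}\exp\bigl(2m\sqrt\tau+\Delta^2/\tau\bigr).
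\]
Choose $\tau=48p/m$. Then $\EE\exp(p\Delta^2/\tau)\le3$ by \cref{lem:distance}, and $2m\sqrt\tau\le14\sqrt{pm}$. The claim follows because $3\sqrt2<5$.
\end{proof}

\subsection{Protocols and the Characteristic Polynomial}

\begin{theorem}\label{thm:correlation}
Let $m\ge10^5$. Suppose that one agent holds $\mU$, the other holds $\mV$, and a protocol of cost at most $10^{-7}m^2$ outputs a number $h$ with $|h|\le1$. Then, for all $j\in\mathcal J$ and $k\in\mathcal K$,
\[
\bigl|\EE\bigl[h\,c_j(\mW)\overline{c_k(\mW)}\bigr]\bigr|\le25\,e^{-m/4}.
\]
\end{theorem}

\begin{proof}
By averaging, we may fix the random string. Let $q$ be the cost, let $p=10^{-5}m$, and put $\Gamma=5e^{14\sqrt{pm}}2^{-m/4}$. For a measurable set $\mathcal A$, duality, H\"older's inequality and \cref{thm:moment} give
\[
\bigl\|\EE[1_{\mathcal A}(\mU)\pi(\mU)]\bigr\|_F=\sup_{\|\mZ\|_F=1}\bigl|\EE[1_{\mathcal A}(\mU)\tr(\mZ\pi(\mU))]\bigr|\le\Gamma\,\PP(\mathcal A)^{1-1/p}.
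\]
Let $\mathcal A\times\mathcal B$ be a product set of probability $\theta$. Since $\pi(\mW)=\pi(\mU)\pi(\mV)$ and the two matrices are independent,
\[
\bigl|\EE[1_{\mathcal A\times\mathcal B}\tr\pi(\mW)]\bigr|=\bigl|\tr\bigl(\EE[1_{\mathcal A}\pi(\mU)]\,\EE[1_{\mathcal B}\pi(\mV)]\bigr)\bigr|\le\Gamma^2\theta^{1-1/p}.
\]
The output is constant on each of at most $2^q$ product sets, whose probabilities $\theta_i$ sum to $1$. By concavity, $\sum_i\theta_i^{1-1/p}\le2^{q/p}$. The expectation in the statement is therefore at most
\[
\Gamma^22^{q/p}\le25\exp\bigl(m\,(28\cdot10^{-5/2}-\tfrac12\log2+10^{-2}\log2)\bigr)\le25e^{-m/4}.
\]
\end{proof}

We now exhibit a statistic of $\mW$ that does correlate with these products. For $0<\rho<1$, let $P_\rho(\omega)=\sum_{t\in\mathbb Z}\rho^{|t|}\omega^t$ be the Poisson kernel, which is positive on the unit circle. Put
\[
g_\rho(\mW)=\ve_1^*P_\rho(\mW)\ve_1>0.
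\]
The following computation is of a standard type; see \cite{diaconis} for related moments.

\begin{lemma}\label{lem:identity}
For $0\le j,k\le m$, we have $\EE[c_j\overline{c_k}]=1_{j=k}$ and
\[
\EE[c_j\overline{c_k}\,g_\rho]=\frac{(m+1)1_{j=k}-\rho^{|j-k|}}m.
\]
\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_m$ be the eigenvalues of $\mW$. Let $V_j$ be the determinant of the matrix $[\omega_i^a]$ with exponents $a\in\{0,\dots,m\}\setminus\{m-j\}$. Expanding the Vandermonde determinant of $(\omega_1,\dots,\omega_m,t)$ along its last row gives $c_jV_0=(-1)^jV_j$.

By Weyl's integration formula, the eigenvalues have density $|V_0|^2/m!$ with respect to the uniform measure on the torus. Andr\'eief's identity then shows that
\[
\EE\Bigl[c_j\overline{c_k}\prod_{i=1}^m\bigl(1+sP_\rho(\omega_i)\bigr)\Bigr]
\]
is the $(m-j,m-k)$ cofactor of $\mI+s\mR$, where $\mR=[\rho^{|a-a'|}]_{a,a'=0}^m$. The matrix of cofactors is $\mI+s((m+1)\mI-\mR)+O(s^2)$. Comparing constant terms gives the first claim. Comparing linear terms gives
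\[
\EE[c_j\overline{c_k}\tr P_\rho(\mW)]=(m+1)1_{j=k}-\rho^{|j-k|}.
\]
The $c_j$ and the Haar measure are invariant under conjugation, so $\tr P_\rho(\mW)$ may be replaced by $m\,g_\rho(\mW)$.
\end{proof}

Define a test function $w$ and a weight $\nu$ by
\[
\varphi=\frac2{\sqrt m}\sum_{j\in\mathcal J}c_j,\qquad\psi=\frac2{\sqrt m}\sum_{k\in\mathcal K}c_k,\qquad w=\varphi\overline\psi,\qquad\nu=\frac{|\varphi|^2+|\psi|^2}2.
\]

\begin{corollary}\label{cor:witness}
We have $|w|\le\nu$ and $\EE\nu=1$. For every $\rho\in(0,1)$,
\[
\EE[\nu g_\rho]\le2,\qquad|\EE[wg_\rho]|\ge\rho^m/4.
\]
If $m\ge10^5$ and a protocol of cost at most $10^{-7}m^2$ outputs $h\in[0,m]$, then $|\EE[wh]|\le7m^2e^{-m/4}$.
\end{corollary}

\begin{proof}
\Cref{lem:identity} gives $\EE\nu=1$ and $\EE[\nu g_\rho]\le(m+1)/m$. It also gives $\EE[wg_\rho]=-4m^{-2}\sum_{j\in\mathcal J,k\in\mathcal K}\rho^{k-j}$, and this sum has $m^2/16$ terms, each at least $\rho^m$. For the last claim, apply \cref{thm:correlation} to $h/m$ and to each of the $m^2/16$ terms of $w$.
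\end{proof}

\subsection{The Hard Equations}

For $\mu>0$ and $\vz=(\vz_1,\dots,\vz_4)\in(\CC^m)^4$, define
\begin{equation}\label{eq:hard}
\boxed{
F(\vz)=\begin{bmatrix}
\mu\vz_1+\mU\vz_2-\vz_4-\ve_1\\
\mu\vz_2+\vz_3-\mU^*\vz_1\\
\mu\vz_3+\mV\vz_4-\vz_2\\
\mu\vz_4+\vz_1-\mV^*\vz_3
\end{bmatrix}.}
\end{equation}
The first two block rows involve only $\mU$ and belong to the first agent. The last two involve only $\mV$ and belong to the second. We identify $(\CC^m)^4$ with $\R^{8m}$.

\begin{lemma}\label{lem:hard}
Let $\sigma=\sqrt{\mu^2+4}$. The mapping \cref{eq:hard} belongs to $\mathcal S(\mu,\sigma)$, and $\|F(\vo)\|=1$. There is a number $\rho\in[e^{-2\mu},1)$, depending only on $\mu$, such that the zero $\vz^*$ of $F$ satisfies
\[
\mu\sigma\|\vz^*\|^2=g_\rho(\mW).
\]
\end{lemma}

\begin{proof}
Let $\mT\vz=(\mU\vz_2,\vz_3,\mV\vz_4,\vz_1)$, which is a unitary map. Then $F(\vz)=\mA\vz-\vb$ with $\mA=\mu\mI+\mT-\mT^*$ and $\vb=(\ve_1,\vo,\vo,\vo)$. As a real matrix, $\mT-\mT^*$ is skew-symmetric and has norm at most $2$. This proves the first claim.

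Write $\mu=2\sinh s$ and $\gamma=e^{-2s}$. Then $\mu^2+2=\gamma^{-1}+\gamma$ and $\mu\sigma=\gamma^{-1}-\gamma$. Hence
\[
(\mA\mA^*)^{-1}=\bigl((\gamma^{-1}+\gamma)\mI-\mT^2-\mT^{-2}\bigr)^{-1}=\frac1{\mu\sigma}\sum_{t\in\mathbb Z}\gamma^{|t|}\mT^{2t}.
\]
The number $\vb^*\mT^{2t}\vb$ vanishes for odd $t$ and equals $\ve_1^*\mW^{t/2}\ve_1$ for even $t$. Since $\|\vz^*\|^2=\vb^*(\mA\mA^*)^{-1}\vb$, the identity holds with $\rho=\gamma^2=e^{-4s}$. Finally, $s\le\mu/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\kappa=L/\mu\ge50$, $0<\eps\le1/2$, and $0\le\delta\le1/3$. Suppose that two agents hold $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ of the equations. Then every $(\eps,\delta)$-solver for $\mathcal S(\mu,L)$ has cost at least
\[
c\,n\min\Bigl\{\kappa\log\frac1{\eps+\delta},\ n\Bigr\}.
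\]
\end{theorem}

\begin{proof}
Let $q$ be the cost of a solver, and put $\eta=\eps+\delta\le5/6$. Let $m$ be the largest multiple of $4$ with $8m\le n$. Filling the unused coordinates with the equations $\mu x_i=0$ gives a solver of cost $q$ in dimension $8m$.

The class $\mathcal S(\mu,L)$ grows with $L$, so we may replace $\kappa$ by $\min\{\kappa,m\}$. This changes the claimed bound by at most a constant factor, since $\log(1/\eta)\ge\log(6/5)$. By \cref{rem:scale}, we may take $L=3$ and $\mu=3/\kappa$. Then
\[
3/m\le\mu\le1/16,
\]
and \cref{eq:hard} belongs to $\mathcal S(\mu,L)$. Let $g=g_\rho(\mW)=\mu\sigma\|\vz^*\|^2$ as in \cref{lem:hard}. Since $\|\vz^*\|\le1/\mu$, we have $g\le\sigma/\mu\le m$. We build a protocol that estimates $g$. Expectations are over $\mU$, $\mV$, and the random string.

\emph{Step 1: a starting point.} Let $B$ be the largest power of two with $8C_0mB\le\frac1210^{-7}m^2$. For large $m$ it exists and is at least a constant times $m$. Run the protocol of \cref{thm:upper} from $\vo$, with $r=1$ and $\lambda=3/B$. It returns a public point $\vz^{(0)}$ and a public bound $r_0\ge\|F(\vz^{(0)})\|$.

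The mapping $F(\vz)+\lambda\vz$ is \cref{eq:hard} with $\mu+\lambda$ in place of $\mu$. So \cref{lem:hard} gives $d(\lambda)^2\le g_{\rho'}(\mW)/(2\lambda)$ for a nonrandom $\rho'\in(0,1)$. By \cref{thm:upper,cor:witness},
\[
\EE[\nu r_0^2]\le196\lambda\,\EE[\nu g_{\rho'}]+50/B^2\le1300/B\le C_1/m.
\]

\emph{Step 2: refinement.} Given $\vz^{(t)}$ and $r_t$, run the solver from $\vz^{(t)}$ with bound $r_t$ and fresh randomness. Each agent then sends one bit, saying whether its part of the residual at the output has norm at most $\eps r_t$. If both say yes, let $\vz^{(t+1)}$ be the output and put $r_{t+1}=\sqrt2\,\eps r_t$. Otherwise keep $\vz^{(t)}$ and $r_t$.

In either case $\|F(\vz^{(t+1)})\|\le r_{t+1}$, so every call is made on a valid instance. Conditionally on $\mU$, $\mV$ and the past, both agents say yes with probability at least $1-\delta$. Hence the conditional mean of $r_{t+1}^2$ is at most $(2\eps^2+\delta)r_t^2\le\eta r_t^2$. After $N$ rounds,
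\[
\EE[\nu r_N^2]\le C_1\eta^N/m.
\]

\emph{Step 3: the estimate.} Output $h=\min\{\mu\sigma\|\vz^{(N)}\|^2,m\}$. Put $\zeta^2=\mu\sigma\|\vz^{(N)}-\vz^*\|^2$ with $\zeta\ge0$. Strong monotonicity gives $\zeta^2\le(\sigma/\mu)r_N^2\le mr_N^2$. Since $g\le m$, we also have $|h-g|\le2\sqrt g\,\zeta+\zeta^2$. The Cauchy--Schwarz inequality and $\EE[\nu g]\le2$ now give
\[
\EE\bigl[\nu\,|h-g|\bigr]\le2\sqrt{2C_1\eta^N}+C_1\eta^N\le C_2\eta^{N/2}.
\]
Because $\mu m\ge3$, there is an absolute constant $C_3$ such that the choice
\[
N=\Bigl\lceil\frac{C_3\,\mu m}{\log(1/\eta)}\Bigr\rceil
\]
makes the right-hand side at most $\frac18e^{-2\mu m}$.

\emph{Step 4: conclusion.} Suppose that $N(q+2)\le\frac1210^{-7}m^2$. Then the whole protocol has cost at most $10^{-7}m^2$, and \cref{cor:witness} gives
\[
\tfrac14e^{-2\mu m}\le|\EE[wg]|\le|\EE[wh]|+\EE\bigl[\nu|h-g|\bigr]\le7m^2e^{-m/4}+\tfrac18e^{-2\mu m}.
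\]
As $\mu\le1/16$, this implies $e^{-m/8}\le56m^2e^{-m/4}$, which is false for $m\ge10^5$. Therefore
\[
q+2>\frac{10^{-7}m^2}{2N}\ge\frac{10^{-7}}4\min\Bigl\{m^2,\ \frac{m\kappa\log(1/\eta)}{3C_3}\Bigr\}.
\]
The right-hand side is at least a constant times $m$, so the additive $2$ is absorbed when $n_0$ is large.
\end{proof}

Combining this theorem with \cref{cor:upper} gives the exact order of the complexity.

\begin{corollary}\label{cor:tight}
Let $n\ge n_0$, $\kappa\ge50$, $0<\eps\le1/2$, $0\le\delta\le\min\{\eps,1/3\}$, and $\kappa\log(1/\eps)\le n$. For two agents as in \cref{thm:lower}, the least cost of an $(\eps,\delta)$-solver is $\Theta(n\kappa\log(1/\eps))$. This holds both for $\mathcal S(\mu,L)$ and for the class of all mappings satisfying Assumptions~\ref{ass:mono} and \ref{ass:lip}.
\end{corollary}

\begin{remark}
(i) The lower bound also holds when the equations are divided further, since two agents can simulate the others.

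(ii) It covers guarantees in expectation. If $\EE\|F(\hat\vx)\|\le\eps\le1/9$, then Markov's inequality makes the protocol a $(\sqrt\eps,\sqrt\eps)$-solver. Its cost is therefore $\Omega(n\min\{\kappa\log(1/\eps),n\})$.

(iii) The bound is not explained by the length of the answer, which can be rounded to $O(n\log(\kappa/\eps))$ bits. For affine mappings, the cap $n^2$ is right up to a logarithm, because $O(n^2\log(n\kappa/\eps))$ bits suffice to send $\mK$ and $\vb$ accurately enough.
\end{remark}

\section{Applications}\label{sec:applications}

In this section $n$ exceeds an absolute constant, and $c$ may change from one statement to the next.

\subsection{Mini-Extragradient and Coordinate Methods}

Consider a randomized method that accesses $F$ through calls of two kinds, at points of its choice. A \emph{component call} returns $F_i(\vx)$ rounded to $\ell$ bits. A \emph{greedy call} returns the first index whose rounded value has the largest modulus, together with that value. We count a greedy call as a single call, although it depends on all $n$ components. All other computation is free.

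\begin{corollary}\label{cor:mini}
Let $\kappa,\eps,\delta$ be as in \cref{thm:lower}. Suppose that such a method reaches residual $\eps$ with probability at least $1-\delta$ on every $F\in\mathcal S(\mu,L)$ with $\|F(\vo)\|\le1$. Then its worst-case number of calls is at least
\[
\frac{c\,n}{\ell+\log n}\min\Bigl\{\kappa\log\frac1{\eps+\delta},\ n\Bigr\}.
\]
\end{corollary}

\begin{proof}
Both agents run the method. A component call is answered by the owner of the equation. A greedy call is answered by having each agent announce its best index and value. Either costs $O(\ell+\log n)$ bits.
\end{proof}

The three methods of \cite{liuxia}, run with rounded values, are of this form. So is any mini-batch or Double-Mini variant built from the same calls. In the worst case, none of them can save more than a factor $O(\ell+\log n)$ over full evaluations while $\kappa\log(1/\eps)\le n$ and $\delta\le\eps$, even when $l_i=L/\kappa$. This is consistent with the speedups reported in \cite{liuxia}, which concern problems with additional structure.

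\subsection{Merely Monotone Equations}

\begin{corollary}\label{cor:skew}
Let $LR/\eps\ge100$, and split the equations as in \cref{thm:lower}. Suppose that a protocol reaches residual $\eps$ with probability at least $2/3$ on every $F(\vx)=\mK\vx-\vb$ with $\mK^T=-\mK$ and $\|\mK\|\le L$ that has a zero of norm at most $R$. Then its cost is at least $c\,n\min\{LR/\eps,n\}$. If also $LR/\eps\le n$, the optimal cost is $\Theta(nLR/\eps)$, both for these mappings and for all monotone $L$-Lipschitz mappings with such a zero.
\end{corollary}

\begin{proof}
After rescaling, we may assume that $\eps=1/2$. Put $\mu=1/R$, so that $\kappa=LR\ge50$. Let $\mA\vx-\vb$ be a member of $\mathcal S(\mu,L)$ in dimension $2\lfloor n/4\rfloor$, with $\|\vb\|\le1$. The mapping
\[
G(\vx,\vy)=(\mA^T\vy,\ \vb-\mA\vx)
\]
has a skew-symmetric matrix of norm at most $L$, and its zero $(\mA^{-1}\vb,\vo)$ has norm at most $R$. Since $\mA^T=2\mu\mI-\mA$, an agent who knows a row of $\mA$ knows the same row of $\mA^T$. So the agents can run the protocol on $G$, padded with zero equations. A point with $\|G(\vx,\vy)\|\le1/2$ satisfies $\|\mA\vx-\vb\|\le1/2$, and \cref{thm:lower} applies. The upper bound is \cref{cor:upper}.
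\end{proof}

\subsection{Distributed Convex Minimization}

Suppose now that two agents hold functions $f_1$ and $f_2$ and wish to minimize $f=f_1+f_2$, as in \cite{tsitsiklis,arjevani}.

\begin{corollary}\label{cor:min}
\begin{enumerate}
\item[(i)] Let $\chi\ge5000$, $0<\eps\le1/4$, and $0\le\delta\le1/3$. Let $f_1,f_2$ be quadratics on $\R^n$ whose Hessians lie between $\mI$ and $\chi\mI$, with $f(\vo)-\min f\le1$. Every protocol that achieves $f(\hat\vx)-\min f\le\eps$ with probability at least $1-\delta$ on all such pairs has cost at least
\[
c\,n\min\Bigl\{\sqrt\chi\,\log\frac1{\sqrt\eps+\delta},\ n\Bigr\}.
\]
\item[(ii)] Let $0<\eps\le1/100$, and let $f_1,f_2$ be convex and $1$-Lipschitz on the Euclidean unit ball. Every protocol that minimizes $f$ over the ball to within $\eps$, with probability at least $2/3$ on all such pairs, has cost at least $c\,n\min\{1/\eps,n\}$.
\end{enumerate}
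\end{corollary}

\begin{proof}
Let $\mA\vx-\vb$ belong to $\mathcal S(1,\kappa)$, with $\mA=\mI+\mK$ and $\|\vb\|\le1$. Let $\mA_j,\mK_j,\vb_j$ consist of the rows held by agent $j$.

For (i), take $\kappa=\sqrt{\chi/2}$ and
\[
f_j(\vx)=\|\mK_j\vx\|^2+\tfrac12\|\vx\|^2-2\langle\vb_j,\mA_j\vx\rangle+\|\vb_j\|^2.
\]
Each Hessian lies between $\mI$ and $2\kappa^2\mI$. Skew-symmetry gives $f(\vx)=\|\mA\vx-\vb\|^2$. So the protocol is a $(\sqrt\eps,\delta)$-solver.

For (ii), take $\kappa=1/(2\eps)$ and $f_j(\vx)=\|\mA_j\vx-\vb_j\|/\kappa$. The point $\mA^{-1}\vb$ lies in the unit ball, so the minimum is $0$. Moreover, $f(\hat\vx)\le\eps$ implies $\|\mA\hat\vx-\vb\|\le1/2$. In both cases \cref{thm:lower} applies.
\end{proof}

Accelerated gradient descent exchanges $O(n\sqrt\chi\log(1/\eps))$ numbers, and sending a Hessian takes $O(n^2)$. By (i), when $\delta\le\eps$, every protocol sends at least a constant times as many bits as the better of these two methods sends numbers.

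\subsection{Linear Systems in Several Passes}

Consider a randomized algorithm that reads the equations in order, $P$ times. It keeps $s$ bits of memory between consecutive equations, and its output is determined by its final memory and its random string.

\begin{corollary}
Let $\kappa,\eps,\delta$ be as in \cref{thm:lower}. If such an algorithm reaches residual $\eps$ with probability at least $1-\delta$ on every $F\in\mathcal S(\mu,L)$ with $\|F(\vo)\|\le1$, then
\[
Ps\ge c\,n\min\Bigl\{\kappa\log\frac1{\eps+\delta},\ n\Bigr\}.
\]
In particular, halving the residual of a linear system with condition number at most $n$, with probability $2/3$, requires $s\ge cn^2/P$.
\end{corollary}

\begin{proof}
Give the first half of the equations to one agent and the second half to the other. Each broadcasts the memory when it finishes its half of a pass. The cost is $2Ps$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

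We have shown that $\Theta(n\kappa\log(1/\eps))$ bits are necessary and sufficient for two agents to solve a strongly monotone equation, under the conditions of \cref{cor:tight}. In that range, no way of selecting coordinates, compressing vectors, or preprocessing local data improves on rounded EG by more than a constant factor in the worst case. Small componentwise Lipschitz constants do not change this. We have made no attempt to optimize the constants, and they are far from practical.

\textbf{Future work.}
Two gaps remain. First, the factor $\log(1/\eps)$ in our lower bound needs a failure probability that is polynomially small in $\eps$, or a guarantee in expectation. For constant failure probability we prove only $\Omega(n\min\{\kappa,n\})$. Second, when $\kappa\log(1/\eps)$ exceeds $n$, our lower bound stays at $n^2$, whereas nonlinear mappings may well need $n^2\log(1/\eps)$ bits. It would also be useful to know how structure, such as the low rank of the examples in \cite{liuxia}, changes the number of bits required.

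\end{document}
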